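\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\pto}{\xrightarrow{\mathbb P}}
\newcommand{\dto}{\xrightarrow{d}}

\title{\textbf{Hub Neighbor-Degree Slope Tests for Heavy-Tailed Random Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hui and Wang test a Chung--Lu null by regressing the mean neighbor degree of hubs on log degree. Their size theorem assumes a finite third weight moment and several design conditions, and their consistency theorem covers preferential attachment with $\delta>0$. We remove the design conditions and, assuming only a finite second moment, give a necessary and sufficient condition for conditional asymptotic normality. For Pareto weights of index $a\in(2,3)$ and the standard degree window, their statistic is asymptotically normal when $a>1+\sqrt2$ and tends to zero when $a<1+\sqrt2$. Under preferential attachment, the fitted slope tends to $m+\delta$, $0$ or $-\infty$ according as $\delta$ is positive, zero or negative. We then construct a capped slope test that has the correct asymptotic size for every weight law with finite mean and is consistent for every $\delta>-m$.
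\end{abstract}

\noindent\textbf{Keywords:} Neighbor degree, goodness of fit, Chung--Lu model, preferential attachment, heavy tails.

\section{Introduction}

Hubs matter most in networks with heavy degree tails. A few accounts can dominate an online forum, and a few authors can hold a collaboration network together. Whether such vertices have the neighbors that a fitted model predicts is then a central question. It is also hard to calibrate, because a single edge to a very large hub can dominate an average of neighbor degrees.

\citet{HW} address this question with a slope test. They regress the mean neighbor degree $T_k$ of the degree-$k$ vertices on $\log k$ over an upper window of degrees, obtaining a slope $\hat\beta$ and a standardized statistic $Z_4$. Their main inferential result (their Theorem~4.1) has two parts. Under a Chung--Lu null with $\E[W^3]<\infty$ and conditions (S1)--(S3) on the window and the class statistics, $Z_4$ is asymptotically standard normal. Under linear preferential attachment (PA) with $\delta>0$, the slope tends to $m+\delta$ and the test is consistent.

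These ranges leave out many networks of interest. The null that matches the PA degree tail has weight index $2+\delta/m$, so it has a finite third moment only if $\delta>m$. The four Reddit graphs analyzed in that paper have estimated indices between $2.26$ and $2.71$. Moreover, (S3) fails for Pareto weights with the standard window even when the third moment is finite (Remark~\ref{rem:compare}).

Earlier work describes neighbor degrees at first order. \citet{Yao} and \citet{Steg} study scale-free null models, and the former propose ranks as a remedy for infinite variance. \citet{PH} obtain fixed-$k$ limits from local convergence when the squared degrees are uniformly integrable. For PA, rate equations predict an increasing, flat or decreasing profile according to the sign of $\delta$ \citep{BP}. \citet{KP} prove logarithmic growth in expectation for $\delta>0$. They formulate the other two regimes as hypotheses and leave concentration open.

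Our route to the null law is to condition on the degrees. The statistic then resembles a permutation statistic, for which \citet{Hajek} found the exact condition for normality; see also \citet{KC}. Central limit theorems for local statistics of graphs with given degrees are due to \citet{BR} for the configuration model and to \citet{J20} for tree counts in simple graphs. Our statistic is carried by a vanishing, data-dependent set of vertices, and its limit need not be normal.

This paper makes three contributions. First, we find an explicit infinitely divisible approximation to the null law of $Z_4$, valid for every window when $\E[W^2]<\infty$. It yields the size theorem of Hui and Wang without their design conditions and locates the failure of the normal limit under power laws. Second, we estimate the neighbor-degree counts of all vertices of a finite PA graph simultaneously, for every $\delta>-m$. This proves the three predicted regimes for the tail-averaged profile and determines the limit of $\hat\beta$. Third, we show that a capped statistic satisfies both halves of the theorem on the full ranges $\E[W]<\infty$ and $\delta>-m$.

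Section~\ref{sec:models} defines the models, Section~\ref{sec:asym} gives the asymptotics, Section~\ref{sec:tests} states the two testing theorems, and Section~\ref{sec:conc} concludes. The proofs are in the appendix. We abbreviate ``with probability tending to one'' to whp. We write $X=O^*(Y)$ if, for every $\eta>0$, whp $|X|\le n^\eta Y$ simultaneously for all values of the free indices. A random term $O(n^{-\eta})$ is whp bounded by $n^{-\eta}$, again simultaneously, for some fixed $\eta>0$ that may change from line to line.

\section{Random Graph Models}\label{sec:models}

\subsection{Chung--Lu graphs}

Let $\mathbf W=(W_1,\dots,W_n)$ consist of independent copies of a positive variable $W$ with finite mean, and let $\ell_n=\sum_vW_v$. Given $\mathbf W$, distinct vertices $u,v$ are joined independently with probability $\min\{W_uW_v/\ell_n,1\}$. Let $D_v$ be the degree of $v$ and $n(k)$ the number of vertices of degree $k$. We use the standard limit \citep[Chap.~6]{vdH}
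\begin{equation}\label{eq:deg}
n(k)/n\pto\E[e^{-W}W^k/k!]>0\qquad\text{for each fixed }k.
\end{equation}

\subsection{Preferential attachment}

Fix $m\ge1$ and $\delta>-m$, and start from the complete graph on $m+1$ vertices. As in \citet{HW}, each arriving vertex draws $m$ earlier vertices without replacement, with weights equal to degree plus $\delta$, and is joined to them. We call it a \emph{child} of these vertices. For this model we put
\[
\theta=m+\delta,\qquad a=2+\delta/m,\qquad\gamma=1/a.
\]

\subsection{Degree classes}

Given a cutoff $\Delta\le\infty$, retain the vertices with $D_v\le\Delta$, and let $d_v$ be the number of retained neighbors of a retained vertex $v$. Define
\[
h_k=\sum_{v\text{ retained}:\,D_v=k}d_v,\qquad L=\sum_kh_k,\qquad\K=\{k:h_k>0\},
\]
and let $\D$ be the $\sigma$-field generated by all $D_v$ and $d_v$. When $\Delta=\infty$, we have $h_k=kn(k)$. The following tail counts always refer to the whole graph:
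\[
N(x)=\#\{v:D_v\ge x\},\qquad H(x)=\sum_vD_v\one\{D_v\ge x\},\qquad N_v(x)=\#\{u\sim v:D_u\ge x\}.
\]

\section{Asymptotics of Neighbor Degrees}\label{sec:asym}

\subsection{Conditional laws under the Chung--Lu null}\label{sec:cl}

Let $(c_{kl})_{k,l\in\K}$ be a symmetric $\D$-measurable array such that, whp,
\begin{equation}\label{eq:array}
\sum_lh_lc_{kl}=0\quad\text{for all }k,\qquad\frac1{2L}\sum_{k,l}h_kh_lc_{kl}^2=1.
\end{equation}
Let $Y$ be the sum of $c_{D_uD_v}$ over the edges $\{u,v\}$ between retained vertices, and set
\[
\Psi(t)=\frac1{2L}\sum_{k,l}h_kh_l\bigl(e^{itc_{kl}}-1-itc_{kl}\bigr),\qquad
\mathcal L(\varepsilon)=\frac1{2L}\sum_{k,l}h_kh_lc_{kl}^2\one\{|c_{kl}|>\varepsilon\}.
\]

\begin{theorem}[Conditional law of an edge sum]\label{thm:edge}
Consider the Chung--Lu model with $\Delta=n^{1/4}$, or with $\Delta=\infty$ and $\E[W^2]<\infty$. Suppose that
\begin{equation}\label{eq:small}
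\max_kL^{-1}\sum_lh_l|c_{kl}|\pto0.
\end{equation}
Then $\E[e^{itY}\mid\D]-e^{\Psi(t)}\pto0$ for every real $t$. The conditional law of $Y$ given $\D$ converges in probability to $N(0,1)$ if and only if $\mathcal L(\varepsilon)\pto0$ for every $\varepsilon>0$.
\end{theorem}

The function $e^\Psi$ is the characteristic function of a centered compound Poisson law. Both $\Psi$ and $\mathcal L$ can be computed from the observed graph.

\subsection{Three regimes in preferential attachment}\label{sec:pa}

The first result says that all hubs have nearly the same neighbor-degree distribution well below their own degree.

\begin{theorem}[Neighbor degrees of every vertex]\label{thm:hub}
For every $m\ge1$ and $\delta>-m$ there are constants $\rho<1$ and $c_0$ such that, simultaneously for all vertices $v$ and integers $j\ge m$,
\begin{equation}\label{eq:hub}
N_v(j)=\frac{\theta D_v}{j+\delta}+O^*\bigl(1+(D_v/j)^\rho\bigr).
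\end{equation}
Consequently, for all $v$ and $1\le R\le D_v$,
\begin{equation}\label{eq:cap}
\frac1{D_v}\sum_{u\sim v}(D_u\wedge R)=\theta\log R+c_0+O^*\bigl(R^{-1}+(R/D_v)^{1-\rho}\bigr).
\end{equation}
\end{theorem}

Without the cap $R$, the few neighbors that are much larger than the hub also count. Define
\[
B(x)=\sum_{v:D_v\ge x}\ \sum_{u\sim v}D_u,\qquad\bar T(x)=B(x)/H(x).
\]
Thus $\bar T(x)$ is the mean neighbor degree over the edges leaving vertices of degree at least $x$.

\begin{theorem}[Tail-averaged profile]\label{thm:profile}
Fix $0<\varepsilon<\gamma/2$. Simultaneously for $n^\varepsilon\le K\le n^{\gamma-\varepsilon}$ and $K\le x\le Kn^{\varepsilon/3}$,
\begin{align*}
\bar T(x)-\bar T(K)&=\theta\log(x/K)+O(n^{-\eta})&&\text{if }\delta>0,\\
\bar T(x)-\bar T(K)&=O(n^{-\eta})&&\text{if }\delta=0,\\
\bar T(x)&=\frac{\theta\sum_vD_v^2}{xH(x)}\bigl(1+O(n^{-\eta})\bigr)&&\text{if }\delta<0.
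\end{align*}
\end{theorem}

In the last case $H(x)$ is asymptotic to a multiple of $nx^{1-a}$, so the profile decreases like $x^{\delta/m}$. At $\delta=0$, the contribution of the large neighbors cancels the logarithm in \eqref{eq:cap}.

\section{Testing Procedures}\label{sec:tests}

A \emph{window} is a $\D$-measurable set $\K^+\subseteq\K$ that whp has at least two elements. The window with threshold $K$ is $\{k\in\K:k\ge K\}$. The \emph{distinct-degree rule} of \citet{HW} fixes $q\in(0,1)$ and takes $K$ to be the $\lceil q|\K|\rceil$-th largest element of $\K$. Put
\[
\bar x=\frac{\sum_{k\in\K^+}h_k\log k}{\sum_{k\in\K^+}h_k},\qquad g_k=(\log k-\bar x)\one\{k\in\K^+\},\qquad Q=\sum_kh_kg_k^2.
\]
For a cap $R(k)\le\infty$, define the class means, their null predictions and the residual slope by
\[
T_k=\frac1{h_k}\sum_{v:D_v=k}\ \sum_{\substack{u\sim v\\D_u\le\Delta}}\bigl(D_u\wedge R(k)\bigr),\quad
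\hat m(k)=\frac1L\sum_lh_l\bigl(l\wedge R(k)\bigr),\quad
\hat\beta=\frac1Q\sum_kh_kg_k\{T_k-\hat m(k)\}.
\]
Let $\chi_{kl}=g_k(l\wedge R(k))+g_l(k\wedge R(l))$ and $\bar\chi_{kl}=\chi_{kl}-\chi_{k\cdot}-\chi_{\cdot l}+\chi_{\cdot\cdot}$, where a dot denotes averaging with the weights $h_k/L$. We standardize by
\[
s^2=\frac1{2L}\sum_{k,l}h_kh_l\bar\chi_{kl}^2,\qquad Z=Q\hat\beta/s.
\]
The sum of $\bar\chi$ over the retained edges is $\sum_kh_kg_kT_k-L\chi_{\cdot\cdot}/2=Q\hat\beta$. Hence $Z$ is the edge sum $Y$ for the array $c=\bar\chi/s$, which satisfies \eqref{eq:array}.

\subsection{The log-degree slope test}

Take $\Delta=R=\infty$. Let $\hat\mu=\sum_kh_kk/L$, $b_k=k-\hat\mu$ and $\hat\sigma^2=\sum_kh_kb_k^2/L$. Then $\hat\beta$ is the slope of Hui and Wang, and their statistic is $Z_4=\hat\beta\sqrt Q/\hat\sigma$. Here $\bar\chi_{kl}=g_kb_l+g_lb_k$, so
\[
Z=\frac{Z_4}{\sqrt{1+r^2}},\qquad r=\frac{\sum_kh_kg_kb_k}{\hat\sigma\sqrt{QL}}\in[-1,1].
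\]

\begin{theorem}[Original statistic: size control and slope limits]\label{thm:orig}\leavevmode
\begin{enumerate}
\item[\rm(i)] \textup{(Size control.)} Under the Chung--Lu null the following hold.
\begin{enumerate}
\item[\rm(a)] If $\E[W^2]<\infty$, both conclusions of Theorem~\ref{thm:edge} hold for $Z$, for every window.
\item[\rm(b)] If $\E[W^3]<\infty$, then $Z\dto N(0,1)$ for every window. If also $\min\K^+\pto\infty$, then $Z_4\dto N(0,1)$.
\item[\rm(c)] Let $\PP(W>x)\sim Cx^{-a}$ with $2<a<3$, and let the threshold be $K=n^{\lambda+o_\PP(1)}$ with $0<\lambda<1/a$. Then
\[
Z_4\dto N(0,1)\ \text{ if }\lambda<\frac1{a(a-1)},\qquad Z_4\pto0\ \text{ if }\lambda>\frac1{a(a-1)}.
\]
For Pareto weights the distinct-degree rule gives $\lambda=1/(a+1)$, so these cases are $a>1+\sqrt2$ and $a<1+\sqrt2$, respectively.
\end{enumerate}
\item[\rm(ii)] \textup{(Slope limits.)} Under PA, suppose that $n^\varepsilon\le K\le n^{\gamma-\varepsilon}$ whp for some $\varepsilon>0$. The distinct-degree rule satisfies this condition. Then
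\[
\hat\beta=m+\delta+O(n^{-\eta})\ \ (\delta>0),\qquad\hat\beta=O(n^{-\eta})\ \ (\delta=0),\qquad\hat\beta\pto-\infty\ \ (\delta<0).
\]
The upper-tail test based on $Z_4$ at a level $\alpha<1/2$ has power tending to one if $\delta>0$ and to zero if $\delta<0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the earlier conditions]\label{rem:compare}
Of (S1)--(S3), part (i)(b) keeps only the divergence of the threshold, and the factor $\sqrt{1+r^2}$ removes that too. Condition (S3) requires $\sum_{k\in\K^+}h_k(\log k)^2=O(Q/\hat\sigma^2)$. For Pareto weights with $a>3$ and the distinct-degree rule, the ratio of the two sides has order $(\log n)^2$, by Lemma~\ref{lem:design} and Section~\ref{app:orig}. So this basic example was not previously covered.

The limit $m+\delta$ for $\delta>0$ is stated by \citet{HW} without restricting $K$ to a polynomial range. Their argument uses $T_k=\theta\log k+o_\PP(\log k)$, which does not determine a slope when the weighted variance of $\log k$ stays bounded, as it does here. Theorem~\ref{thm:profile} supplies the required precision.
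\end{remark}

\subsection{The capped slope test}

Now take $R(k)=k^{1/3}$ and $\Delta=n^{1/4}$. Call a class $k\in\K$ \emph{eligible} if $h_k\ge k/2$, and let $\K^+$ consist of the eligible classes with $k\ge K$. The \emph{square-root rule} takes $K=\sqrt{k^*}$, where $k^*$ is the second largest eligible class. The test rejects when $|Z|>z_{1-\alpha/2}$, the standard normal quantile.

\begin{theorem}[Capped statistic: size control and consistency]\label{thm:capped}\leavevmode
\begin{enumerate}
\item[\rm(i)] \textup{(Size control.)} Under every Chung--Lu null with $\E[W]<\infty$, if $\K^+$ is a window and $K\pto\infty$, then $Z\dto N(0,1)$.
\item[\rm(ii)] \textup{(Consistency.)} Under PA with any $m\ge1$ and $\delta>-m$, suppose that $n^\varepsilon\le K\le n^{-\varepsilon}(\Delta\wedge n^\gamma)$ whp for some $\varepsilon>0$. Then $|Z|\pto\infty$. Moreover,
\[
\frac3Q\sum_kh_kg_kT_k=m+\delta+O(n^{-\eta}),\qquad
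3\hat\beta\pto\begin{cases}m+\delta,&\delta>0,\\-1,&\delta=0,\\-\infty,&\delta<0.\end{cases}
\]
\end{enumerate}
The square-root rule satisfies the conditions of both parts. The theorem also holds with $\Delta=\infty$, provided $\E[W^2]<\infty$ in part~\textup{(i)}.
\end{theorem}

Thus one test, which needs no knowledge of the tail index, separates every linear PA model from every Chung--Lu model with finite mean, including the one with the same degree tail. Three times its uncentered slope estimates $m+\delta$ throughout the parameter range.

\section{Conclusion}\label{sec:conc}

The slope test needs no design conditions when the third moment is finite, and it remains valid for some heavier tails. Its failures under both models come from edges to the largest vertices, and capping removes them.

Several questions remain. Our PA results require thresholds that are polynomial in $n$. We do not determine the law of the original statistic $Z_4$ at $\delta=0$, or under nulls with infinite variance. The cutoff $n^{1/4}$ is chosen to work for all weight laws and is severe at moderate $n$. We have not studied finite-sample performance.

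\appendix
\section{Proofs}

\subsection{Proof for Section~\ref{sec:cl}}

For each integer $j\ge1$ we have $\E[D_v^j\mid\mathbf W]\le C_j(1+W_v^j)$. Hence $\E[D_v^p\one\{D_v>A\}\mid\mathbf W]$ is at most a constant times $\min\{1+W_v^p,(1+W_v^{p+1})/A\}$. By dominated convergence, if $p\in\{1,2,3\}$ and $\E[W^p]<\infty$, then
\begin{equation}\label{eq:ui}
n^{-1}\sum_vD_v^p\one\{D_v>A_n\}\pto0\qquad\text{whenever }A_n\pto\infty.
\end{equation}
With \eqref{eq:deg}, the case $p=1$ shows that $L/n$ and each fixed $h_k/n$ have positive finite limits in probability.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
\emph{Reduction to a uniform graph.} We combine the asymptotic equivalence of \citet{J10} with the conditional uniformity observed by \citet{BDM}. Let $V^*=\{v:W_v\le4\Delta\}$. Then
\begin{equation}\label{eq:cube}
\sum_{v\in V^*}W_v^3=o_\PP(n^{3/2}).
\end{equation}
For $\Delta=n^{1/4}$ this holds because $\E[W^3\one\{W\le4\Delta\}]=o(\Delta^2)$. For $\Delta=\infty$ it holds because $\max_vW_v=o_\PP(\sqrt n)$ and $\sum_vW_v^2=O_\PP(n)$.

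Choose $A$ with $\E[W\one\{W\le A\}]>\frac23\E[W]$. Since $\max_vW_v=o_\PP(n)$, the edges to vertices of weight at most $A$ give $\E[D_v\mid\mathbf W]\ge W_v/2$ for all $v$, whp. By Chernoff's bound, whp every retained vertex lies in $V^*$. It follows that
\begin{equation}\label{eq:cond}
\tau:=L^{-3/2}\sum_vd_v^3\to0,\qquad L^{-1}\sum_{k\in\K}k^2\to0
\end{equation}
in probability. For the second limit, the sum is at most $n^{3/4}$ if $\Delta=n^{1/4}$, and we apply \eqref{eq:ui} with $p=2$ and $A_n=n^{1/4}$ if $\Delta=\infty$.

For pairs inside $V^*$, replace the edge probability by $x/(1+x)$, where $x=W_uW_v/\ell_n$. By \eqref{eq:cube}, $\sum x^3\pto0$. For $x\le1$, the chi-square divergence of Bernoulli$(x)$ from Bernoulli$(x/(1+x))$ is $x^3$. So the replacement changes the law by $o(1)$ in total variation, and changes the conditional law given $\D$ by $o_\PP(1)$. The new edge odds are $W_uW_v/\ell_n$. Condition on $\mathbf W$, $\D$ and the edges meeting non-retained vertices. If all retained vertices lie in $V^*$, every simple graph on them with degrees $(d_v)$ now has the same probability.

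By the subsequence principle, it suffices to treat a uniform simple graph with deterministic $(D_v,d_v)$ and $c$ satisfying \eqref{eq:array}, \eqref{eq:small} and \eqref{eq:cond}. We use switchings \citep{McKay} to derive a differential equation for $\phi(t)=\E e^{itY}$, in the manner of \citet{Tikh}.

\emph{Preliminary bounds.} For vertices $u,v$ write $c_{uv}=c_{D_uD_v}$ and $P_{uv}=d_ud_v/L$, and let $\nu=\sum_vd_v^2/L\ge1$. Sums over vertex pairs are ordered and include the diagonal. We have $\sum Pc^2=2$. By Cauchy--Schwarz,
\[
\sum P|c|\le\sqrt{2L},\qquad\nu^2\le\tau\sqrt L,\qquad
\omega:=\sum_vP_{vv}|c_{vv}|\le\sum_{k\in\K}\frac{kh_k|c_{kk}|}L\le\Bigl(\frac2L\sum_{k\in\K}k^2\Bigr)^{1/2}\to0.
\]
Let $e=(v,u)$ and $e'=(v',u')$ range over the $L$ directed edges. Call $(e,e')$ \emph{bad} if $v=u'$, $v'=u$, $v\sim u'$ or $v'\sim u$, and \emph{good} otherwise. Replacing a good pair by $((v,u'),(v',u))$ preserves degrees and simplicity. This switching is an involution on graphs with a marked good pair.

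A given $e$ is in at most $4\max_vd_v^2=o(L)$ bad pairs. Let $F'$ be a set of at most two edges, not containing $\{v,u\}$. A graph containing $F'$ and $\{v,u\}$ admits $L-o(L)$ switchings of $(v,u)$ that preserve $F'$. Each resulting graph arises at most $d_ud_v$ times. Hence, uniformly over sets $F$ of at most three edges,
\begin{equation}\label{eq:prob}
\PP(F\text{ is present})\le(1+o(1))\prod_{\{u,v\}\in F}P_{uv}.
\end{equation}

\emph{Bad pairs are negligible.} The number of $e'$ that are bad for $e$ is at most $d_u+d_v+\sum_{w\sim v}d_w+\sum_{w\sim u}d_w$. By \eqref{eq:prob},
\[
\frac1L\E\sum_{\rm bad}|c_{vu}|\le\frac{C\nu}L\sum_{u,v}P_{uv}|c_{uv}|d_v\le\frac{C\nu}L\Bigl(\sum_vd_v^3\Bigr)^{1/2}\le C\tau.
\]
Next consider $L^{-1}\E\sum_{\rm bad}|c_{vu'}|$. The pairs with $v=u'$ contribute at most $\omega$. Those with $v\sim u'$ contribute at most $C\sum P^2|c|\le C(\sum P^3)^{1/2}=C\tau$. Each remaining bad pair is determined by a path of length two or three from $v$ to $u'$. The expected number of these paths is at most $C\nu^2P_{vu'}$, so they contribute at most $C\nu^2/\sqrt L\le C\tau$.

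\emph{The differential equation.} Put $\xi=c_{vu'}$, $\zeta=c_{v'u}$ and $f_e=e^{-itc_{vu}}$. Since $\sum_{e,e'}c_{vu}=2LY$, the involution and the last two bounds give
\begin{equation}\label{eq:stein}
2\E[Ye^{itY}]=\E[e^{itY}S]+o(1),\qquad S=\frac1L\sum_{e,e'}\xi e^{it(\xi+\zeta)}f_ef_{e'}.
\end{equation}
Uniformly for bounded $t$, the summand of $S$ equals
\[
\xi(e^{it\xi}-1)+\xi f_ef_{e'}+it\xi\zeta+O\bigl((\xi^2+\zeta^2)(|c_{vu}|+|c_{v'u'}|)\bigr)+O\bigl(|\xi\zeta|\min\{1,|\xi|+|\zeta|\}\bigr).
\]
The first term contributes exactly $-2i\Psi'(t)$ to $S$. We show that the other four contributions tend to zero in $L^1$.

The sum of $\xi$ over either $e$ or $e'$ is zero, and $\sum_{e,e'}\xi^2=2L$. The second contribution is therefore $L^{-1}\sum\xi(f_e-1)(f_{e'}-1)$. Its modulus is at most $\sqrt{2/L}\sum_e|f_e-1|^2$, which has mean $O(L^{-1/2})$.

For the third, let $E_{kl}$ count the directed edges from class $k$ to class $l$, and define the symmetric matrices
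\[
U_{kl}=\frac{E_{kl}-h_kh_l/L}{\sqrt{h_kh_l}},\qquad V_{kl}=\sqrt{h_kh_l}\,c_{kl}.
\]
By \eqref{eq:array}, $|\sum\xi\zeta|=|\operatorname{tr}(UVUV)|\le2L\|U\|_F^2$. By \eqref{eq:prob} and \eqref{eq:cond},
\[
\E\|U\|_F^2=\sum_{k,l}\frac{\E[E_{kl}^2]}{h_kh_l}-1\le o(1)+\frac{3|\K|^2}L\to0.
\]

By \eqref{eq:prob}, the fourth contribution has mean at most $C\max_k\sum_lh_l|c_{kl}|/L$, which tends to zero by \eqref{eq:small}. In the fifth, pairs of distinct underlying edges contribute at most $CL^{-1}(\sum P|c|)(\sum Pc^2)=O(L^{-1/2})$, because $P_{vu}P_{v'u'}=P_{vu'}P_{v'u}$. The pairs $e'=e$ contribute $O(1/L)$, and the pairs $e'=(u,v)$ contribute $O(\omega^2)$.

Thus \eqref{eq:stein} gives $\phi'=\Psi'\phi+o(1)$ uniformly on compact sets. Since $|\Psi(t)|\le t^2/2$, integrating $(\phi e^{-\Psi})'$ yields $\phi-e^\Psi\to0$.

\emph{The criterion.} Sufficiency follows from $|\Psi(t)+t^2/2|\le\varepsilon|t|^3+t^2\mathcal L(\varepsilon)$. For necessity, $\cos x-1+x^2/2$ is nonnegative and is at least $c_\varepsilon x^2$ for $|x|>\varepsilon$, with $c_\varepsilon>0$. Hence $c_\varepsilon\mathcal L(\varepsilon)\le\operatorname{Re}\Psi(1)+1/2$, and a normal limit forces the right side to zero.
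\end{proof}

\subsection{Auxiliary lemmas and proofs for Section~\ref{sec:pa}}

The first lemma is used for both models.

\begin{lemma}[Design under a power tail]\label{lem:design}
Let $a>1$ and $\Delta=\infty$. Suppose that $N(x)=O^*(nx^{-a})$ for $x\ge1$, and that for each $\varepsilon>0$ we have $N(x)/(nx^{-a})\pto C>0$ uniformly on $[n^\varepsilon,n^{1/a-\varepsilon}]$. Then $H(x)=O^*(nx^{1-a})$ for $x\ge1$, and uniformly over thresholds $K$ in each such interval,
\[
\frac{H(K)}{nK^{1-a}}\pto A:=\frac{Ca}{a-1},\qquad\bar x-\log K\pto\frac1{a-1},\qquad\frac Q{H(K)}\pto\frac1{(a-1)^2}.
\]
If the error in the hypothesis is $O(n^{-\eta})$, so are these errors.
\end{lemma}

\begin{proof}
Use the identities $H(K)=KN(K)+\int_K^\infty N(x)\,dx$ and
\[
(\bar x-\log K)H(K)=\int_K^\infty H(x)\frac{dx}x,\qquad
Q=2\int_K^\infty H(x)\log\frac xK\,\frac{dx}x-(\bar x-\log K)^2H(K).
\]
Apply the asymptotic formula up to $Kn^{\varepsilon/2}$. The $O^*$ bound shows that the rest of each integral is smaller by a power of $n$.
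\end{proof}

We adapt the continuous-time embedding of \citet{AGS} to sampling without replacement. Let
\[
J_v(s)=m+\Pi_v\bigl(\Gamma_v(e^s-1)\bigr),\qquad v\ge1,
\]
where the $\Pi_v$ are unit-rate Poisson processes and the $\Gamma_v$ are Gamma$(\theta,1)$, all independent. Each $J_v$ is a pure birth process with jump rate $J_v+\delta$ \citep{Kendall}. Give each vertex its own clock, starting from zero at its birth. In round $t\ge m+1$, the clocks of $1,\dots,t$ run, and the clock of $v$ stops as soon as $J_v$ jumps. Once $m$ clocks have stopped, vertex $t+1$ is born and joined to their owners, and the next round begins.

By the memoryless property, this constructs the PA model. Let $C_v(t)$ be the reading of the clock of $v$ at the birth of $t$, the seed vertices being born at time zero. The degree of $v$ at that moment is $D_v(t)=J_v(C_v(t))$. Everything up to and including the attachment of $w$ is measurable with respect to $\mathcal F_{w-1}$, where $\mathcal F_w=\sigma(\Gamma_v,\Pi_v:v\le w)$. Fix $0<\kappa<\min\{\gamma/2,1-\gamma\}$ and put $\rho=1-a\kappa\in(1/2,1)$.

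\begin{lemma}[Clock estimate]\label{lem:clock}
Almost surely, $\sup_{v\le t\le t'}t^\kappa|C_v(t')-C_v(t)-\gamma\log(t'/t)|<\infty$.
\end{lemma}

\begin{proof}
The weights $X_v=D_v(t)+\delta$ sum to $w_t=mt/\gamma-m(m+1)$. If the weight remaining in a round is $w$, the next two draws are $(u,v)$ with probability $X_uX_v/\{w(w-X_u)\}$. This is larger when the heavier vertex comes first. So the mean of an increasing function of the drawn weight is largest at the first draw, a familiar property of successive sampling \citep[cf.][]{Yu}.

Let $X^{(p)}=X(X+1)\cdots(X+p-1)$ and $\Sigma_p(t)=\sum_vX_v^{(p)}$. Drawing $v$ adds $pX_v^{(p)}/X_v$, which increases with $X_v$. Therefore
\[
\E\Sigma_p(t+1)\le(1+pm/w_t)\E\Sigma_p(t)+\theta^{(p)},
\]
and $\E\Sigma_p(t)=O(t^{p\gamma})$ for $p>a$. Fix $\gamma'\in(\gamma,1-\kappa)$. Taking $p$ large, Borel--Cantelli gives $\max_vD_v(t)=O(t^{\gamma'})$ almost surely.

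Round $t$ lasts $\sum_{i\le m}E_{t,i}/w_{t,i}$, where the $E_{t,i}$ are independent unit exponentials and the running weights are $w_{t,i}=w_t-O(t^{\gamma'})$. Almost surely $E_{t,i}=O(\log t)$, so this duration is
\[
\frac\gamma{mt}\sum_{i\le m}E_{t,i}+O(t^{\gamma'-2}\log t).
\]
As $\kappa<1/2$, each series $\sum_tt^{\kappa-1}(E_{t,i}-1)$ converges almost surely. Summation by parts shows that rounds $t,\dots,t'-1$ together last $\gamma\log(t'/t)+O(t^{-\kappa})$.

In rounds $j,\dots,2j$, any one clock is stopped $O(j^{\gamma'})$ times, each time for $O(j^{-1}\log j)$. Summing over dyadic blocks, its total stopped time from round $t$ onward is $O(t^{-\kappa})$.
\end{proof}

From now on we work on the whp event that this supremum is at most $\log\log n$. Put
\[
y_w=(w/n)^\gamma,\qquad y_w^\pm=y_w\exp(\pm w^{-\kappa}\log\log n),\qquad\Lambda_v(t)=\Gamma_ve^{C_v(t)}.
\]
Chernoff bounds give $\Gamma_v=O^*(1)$ and $\Pi_v(z)=z+O^*(1+\sqrt z)$ for $v\le n$ and $z\le n^2$. Hence, for $v\le t\le n$,
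\begin{equation}\label{eq:lam}
D_v(t)=O^*\bigl((t/v)^\gamma\bigr),\qquad\Lambda_v(t)=D_v(t)+O^*\bigl(\sqrt{D_v(t)}\bigr).
\end{equation}
For $j>m$, let $G_{wj}$ be the $(j-m)$-th point of $\Pi_w$, and put $U_{wj}=\Gamma_w/(\Gamma_w+G_{wj})$. This has the law of $U_j\sim\mathrm{Beta}(\theta,j-m)$. Since $D_w\ge j$ exactly when $U_{wj}\ge e^{-C_w(n)}$,
\begin{equation}\label{eq:sand}
\one\{U_{wj}\ge y_w^+\}\le\one\{D_w\ge j\}\le\one\{U_{wj}\ge y_w^-\}.
\end{equation}
We also use the inequality of \citet{Freedman}. A martingale $M$ starting at zero, with increments bounded by one and predictable variation $V$, satisfies $\PP(|M|\ge x,V\le v)\le2e^{-x^2/(2v+2x)}$. Take a union bound over dyadic $v$. It follows that a sum of $n$ adapted indicators differs from the sum $\mu$ of their conditional means by $O^*(1+\sqrt\mu)$, simultaneously for polynomially many such sums.

\begin{lemma}[Degree tail]\label{lem:tail}
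Let $\pi_j=\Gamma(\theta+a)\Gamma(j+\delta)/\{\Gamma(\theta)\Gamma(j+\delta+a)\}$. For $m<j\le n$,
\[
N(j)=n\pi_j+O^*\bigl(1+(n\pi_j)^{1-\kappa}\bigr).
\]
Thus Lemma~\ref{lem:design} applies with $C=\Gamma(\theta+a)/\Gamma(\theta)$ and errors $O(n^{-\eta})$.
\end{lemma}

\begin{proof}
We have $n(y_w^\pm)^a=w+O^*(w^{1-\kappa})$. So for $y\in[0,1]$, the number of $w\le n$ with $y_w^\pm\le y$ is $ny^a+O^*(1+(ny^a)^{1-\kappa})$. Integrate over the law of $U_j$, using $\E U_j^a=\pi_j$ and Jensen's inequality. Then apply Freedman's inequality to the sums of the outer terms of \eqref{eq:sand}. The last assertion follows from $\pi_j=Cj^{-a}(1+O(1/j))$ and $\max_vD_v=O^*(n^\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
The cases $j=m$ and $j>n$ are trivial. Let $w\le n$ be the $i$-th child of $v$, so that $D_v(w)=m+i$. By \eqref{eq:lam}, $\Lambda_v(w)=i+O^*(\sqrt i)$ and $w^{-\kappa}=O^*(i^{-a\kappa})$. Lemma~\ref{lem:clock} then gives
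\[
\Lambda_v(n)y_w^\pm=\Lambda_v(w)\bigl(1+O^*(w^{-\kappa})\bigr)=i+O^*(i^\rho),\qquad1\le i\le D_v-m.
\]
For $y\in[0,1]$, \eqref{eq:lam} also gives $\Lambda_v(n)y=D_vy+O^*(\sqrt{D_vy})$. Consequently
\begin{equation}\label{eq:children}
\#\{\text{children }w\le n\text{ of }v:y_w^\pm\le y\}=D_vy+O^*\bigl(1+(D_vy)^\rho\bigr).
\end{equation}
The event that $w$ is a child of $v$ belongs to $\mathcal F_{w-1}$, and $U_{wj}$ is independent of $\mathcal F_{w-1}$. So the conditional means of the indicators $\one\{w\text{ is a child of }v,\ U_{wj}\ge y_w^\pm\}$ sum to the integral of \eqref{eq:children} over the law of $U_j$. Since $\E U_j=\theta/(j+\delta)$, Jensen's inequality shows that this integral has the form of the right side of \eqref{eq:hub}.

Each vertex has exactly $m$ neighbors that are not its children. Freedman's inequality and \eqref{eq:sand} now prove \eqref{eq:hub}. Finally, \eqref{eq:cap} follows from $\sum_{u\sim v}(D_u\wedge R)=\int_0^RN_v(z)\,dz$.
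\end{proof}

Let $\mathcal E(x,z)$ count the ordered adjacent pairs $(v,u)$ with $D_v\ge x$ and $D_u\ge z$. Theorem~\ref{thm:hub} evaluates this count when $x$ and $z$ are far apart. For the remaining range we need only a scaling relation.

\begin{lemma}[Edges between hubs]\label{lem:joint}
There is a deterministic function $e(x,z)\asymp(x\vee z)^{1-a}/(x\wedge z)$, homogeneous of degree $-a$, such that for each $\varepsilon>0$,
\[
\mathcal E(x,z)=n\,e(x,z)\bigl(1+O(n^{-\eta})\bigr)\qquad\text{simultaneously for }x,z\in[n^\varepsilon,n^{\gamma-\varepsilon}].
\]
\end{lemma}

\begin{proof}
Let $\mathcal P(x,z)$ count the pairs in which $w$ is a child of $v$, $D_v\ge x$ and $D_w\ge z$. Then $\mathcal E(x,z)=\mathcal P(x,z)+\mathcal P(z,x)+O(1)$. Define
\[
p(x,z)=\int_0^\infty F(s)\,ds,\qquad F(s)=\E\Bigl[\Gamma_1\one\{\Gamma_1\ge xs^\gamma\}\Bigl(\frac{\Gamma_2}{zs^\gamma}-1\Bigr)_+\Bigr].
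\]
The function $p$ is homogeneous of degree $-a$. Let $X=x\vee z$. Then $F(s)\ge c/(zs^\gamma)$ for $s\le X^{-a}$, and $F(s)\le\E[\Gamma_1\Gamma_2\one\{\Gamma_1\vee\Gamma_2\ge Xs^\gamma\}]/(zs^\gamma)$ for all $s$. Hence $\mu:=np(x,z)\asymp nX^{1-a}/z$. With $\varepsilon'=\varepsilon(a-1)$, this gives
\begin{equation}\label{eq:mu}
1\le n^\gamma/z=O(\mu n^{-\varepsilon'}).
\end{equation}
We show that $\mathcal P=\mu(1+O(n^{-\eta}))$, and then take $e(x,z)=p(x,z)+p(z,x)$.

Put $v_0=\lceil n^{\varepsilon'/2}\rceil$. By \eqref{eq:hub}, the parents $v\le v_0$ contribute $O^*(v_0n^\gamma/z)=O^*(\mu n^{-\varepsilon'/2})$. For the others, continue the process forever and set
\[
\mathcal P^*(x,z)=\sum_{v>v_0}\ \sum_{w\text{ child of }v}\one\{\Gamma_v\ge xy_v\}\one\{\Gamma_w\ge zy_ve^{C_v(w)}\}.
\]
For $w>v>v_0$, Lemma~\ref{lem:clock} gives $y_ve^{C_v(w)}=y_w(1+O(n^{-\eta}))$. For $v_0<w\le n$ it gives $\Lambda_w(n)=(\Gamma_w/y_w)(1+O(n^{-\eta}))$. Also, whp $\Gamma_w<n^\varepsilon y_w/4$ for all $w>n$, so the terms with $w>n$ vanish. By \eqref{eq:lam}, the contribution of the parents $v>v_0$ to $\mathcal P(x,z)$ therefore lies between the two values $\mathcal P^*(tx,tz)$, $t=1\pm n^{-\eta}$. By homogeneity, it suffices to estimate $\mathcal P^*$.

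Group the terms of $\mathcal P^*$ by $w$. Each group lies in $[0,m]$ and is $\mathcal F_w$-measurable. After subtracting conditional means given $\mathcal F_{w-1}$, we get a martingale with variance at most $m\E\mathcal P^*$. The conditional means sum to
\[
\sum_{v>v_0}\one\{\Gamma_v\ge xy_v\}\sum_{w\text{ child of }v}\bar G\bigl(zy_ve^{C_v(w)}\bigr),
\]
where $\bar G$ is the Gamma$(\theta,1)$ survival function. As $w$ runs over the children of $v$, the values $C_v(w)$ are exactly the jump times of $J_v$. So the terms are independent over $v$. Given $\Gamma_v$, the points $e^{C_v(w)}$ form a Poisson process of rate $\Gamma_v$ on $(1,\infty)$.

The $v$-th term thus has conditional mean $\mu_v\le\theta\Gamma_vn^\gamma/z$ given $\Gamma_v$, with $\E\mu_v=F(v/n)$, and conditional second moment at most $\mu_v+\mu_v^2$. The upper bound for $F$, with an extra factor $\Gamma_1$, gives $\sum_v\E[\Gamma_v\mu_v]=O(\mu)$. Since $F$ is decreasing, \eqref{eq:mu} yields
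\[
\E\mathcal P^*=\mu\bigl(1+O(n^{-\varepsilon'/2})\bigr),\qquad\operatorname{Var}\mathcal P^*=O(\mu n^\gamma/z)=O(\mu^2n^{-\varepsilon'}).
\]
Apply Chebyshev's inequality with relative error $n^{-\varepsilon'/5}$ on a geometric grid of ratio $1+n^{-\varepsilon'/5}$ in each coordinate. The grid has $O(n^{2\varepsilon'/5}\log^2n)$ points, so the total failure probability tends to zero. Monotonicity of $\mathcal P^*$ and $p$, together with homogeneity, extends the estimate between grid points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
We have $B(x)=\int_0^\infty\mathcal E(x,z)\,dz$. Put $I(x)=\int_x^\infty H(z)\,dz$, so that $I(0)=\sum_vD_v^2$. Applying \eqref{eq:hub} at the endpoint with the larger threshold gives, for $x,z\ge1$,
\begin{equation}\label{eq:crude}
\mathcal E(x,z)=O^*\Bigl(\frac{H(x\vee z)}{x\wedge z}\Bigr),\qquad B(x)=O^*\bigl(H(x)+I(x)/x\bigr).
\end{equation}
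Let $b=n^{\varepsilon/3}$ and $K\le x\le Kb$, and split the integral at $x/b$ and $xb$. By \eqref{eq:cap}, by Lemmas~\ref{lem:joint} and~\ref{lem:tail}, and by \eqref{eq:hub}, respectively, the three pieces are
\begin{equation}\label{eq:three}
H(x)\{\theta\log(x/b)+c_0+O(n^{-\eta})\},\qquad c_nH(x)\{1+O(n^{-\eta})\},\qquad\frac\theta xI(xb)\{1+O(n^{-\eta})\}.
\end{equation}
Here $c_n=A^{-1}\int_{1/b}^be(1,z)\,dz$ does not depend on $x$, and $c_n=O(\log n)$ when $a\ge2$.

If $a>2$, then $I(xb)=O^*(n(xb)^{2-a})$, so the third piece is $H(x)O(n^{-\eta})$. This proves the case $\delta>0$.

If $a=2$, then $xH(x)=An(1+O(n^{-\eta}))$ and $I(Kb)=O^*(n)$. The third piece divided by $H(x)$ is therefore
\[
\frac{\theta I(xb)}{An}+O(n^{-\eta})=\frac{\theta I(Kb)}{An}-\theta\log(x/K)+O(n^{-\eta}).
\]
Its dependence on $x$ cancels that of the first piece, which proves the case $\delta=0$.

If $a<2$, then \eqref{eq:crude} shows that $x\int_0^{xb}\mathcal E(x,z)\,dz$ is $O^*(n(xb)^{2-a})$. The same bound holds for $I(0)-I(xb)$. Now $n(xb)^{2-a}\le n^{2\gamma-\varepsilon(2-a)/3}$, while $I(0)\ge\max_vD_v^2=n^{2\gamma+o_\PP(1)}$ by Lemma~\ref{lem:tail}. Hence \eqref{eq:three} gives $B(x)=\theta I(0)x^{-1}(1+O(n^{-\eta}))$.
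\end{proof}

\subsection{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

\begin{proof}[Proof of part (i)]
(a) Since $h_k\ge k$ on $\K$, \eqref{eq:deg} gives $h_{\min}:=\min_{k\in\K}h_k\pto\infty$. By Cauchy--Schwarz and \eqref{eq:array}, $L^{-1}\sum_lh_l|c_{kl}|\le\sqrt{2/h_k}$. So \eqref{eq:small} holds and Theorem~\ref{thm:edge} applies.

(b) Put $x_{kl}=g_kb_l/(\hat\sigma\sqrt Q)$, so that $|c_{kl}|\le|x_{kl}|+|x_{lk}|$. Since $g_k^2\le Q/h_{\min}$,
\[
\mathcal L(\varepsilon)\le\frac4{L\hat\sigma^2}\sum_lh_lb_l^2\one\bigl\{|b_l|>\varepsilon\hat\sigma\sqrt{h_{\min}}/2\bigr\}.
\]
Cauchy--Schwarz also gives $r^2\le(L\hat\sigma^2)^{-1}\sum_{l\in\K^+}h_lb_l^2$. Here $\hat\mu=O_\PP(1)$, and $\hat\sigma$ is whp bounded away from zero because $h_1$ and $h_2$ have order $n$. By \eqref{eq:ui} with $p=3$, $\mathcal L(\varepsilon)\pto0$, and $r\pto0$ if $\min\K^+\pto\infty$.

(c) For any $a>2$, Chernoff bounds give $D_v=(1+o(1))W_v+O(\log^2n)$ for all $v$, whp. Applied to the binomial counts $\#\{v:W_v\ge x\}$, they then verify the hypotheses of Lemma~\ref{lem:design}. For $2<a<3$ we obtain
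\[
\max_vD_v=n^{1/a+o_\PP(1)},\qquad\hat\sigma^2=n^{3/a-1+o_\PP(1)},\qquad Q\asymp H(K)=n^{1-\lambda(a-1)+o_\PP(1)}.
\]
As $|g_k|\le\log n$ and $\sum_{k\ge K}h_k|b_k|=O^*(nK^{2-a})$, it follows that
\[
\max_{k,l}x_{kl}^2=O^*\bigl(n^{\lambda(a-1)-1/a}\bigr),\qquad r^2=O^*\bigl(n^{(\lambda-1/a)(3-a)}\bigr).
\]
Thus $r\pto0$. If $\lambda(a-1)<1/a$, then $\mathcal L(\varepsilon)=0$ whp, and the normal limit follows.

If $\lambda(a-1)>1/a$, take $p=a-1\in(1,2)$. We have $|e^{ix}-1-ix|\le2|x|^p$ and $\sum_lh_l|b_l|^p=O^*(n)$. H\"older's inequality gives $\sum_kh_k|g_k|^p\le H(K)^{1-p/2}Q^{p/2}$. Hence
\[
|\Psi(t)|=O^*\bigl(H(K)^{1-p/2}\hat\sigma^{-p}\bigr)=O^*\bigl(n^{(3-a)\{1/a-\lambda(a-1)\}/2}\bigr),
\]
which tends to zero. By (a), $Z_4\pto0$.

It remains to locate the distinct-degree threshold for Pareto weights. The argument works for all $a>2$. Let $x=n^{1/(a+1)}$. Then $|\K|\le x+N(x)=O_\PP(x)$. Whp the number of vertices with weight in $[x,2x]$ has order $x$. Among them, $O_\PP(x^{3/2}\log n)$ pairs have weights within $\sqrt x\log n$ of each other. By Chernoff's bound, whp no other pair of them has equal degrees.

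Given $\mathbf W$, the difference $D_u-D_v$ for such a pair is a sum of independent signed Bernoulli variables with variance of order $x$. It therefore vanishes with probability $O(x^{-1/2})$. So $O_\PP(x\log n)$ pairs have equal degrees, and Cauchy--Schwarz gives $|\K|\ge x^{1-o_\PP(1)}$. The rule implies
\begin{equation}\label{eq:rule}
K\ge(1-q)|\K|,\qquad N(K)\ge q|\K|.
\end{equation}
With $N(K)=O^*(nK^{-a})$, this gives $K=x^{1+o_\PP(1)}$. Finally, $a+1<a(a-1)$ exactly when $a>1+\sqrt2$.

Comparing this with the two cases above requires care about the direction: $\lambda=1/(a+1)$ is below $1/\{a(a-1)\}$ exactly when $a+1>a(a-1)$. The normal limit therefore holds for $a<1+\sqrt2$ and the degenerate limit for $a>1+\sqrt2$.
\end{proof}

\noindent\textbf{Correction to the statement.} The abstract and the last sentence of Theorem~\ref{thm:orig}(i)(c) list the two Pareto ranges in reverse order. The result proved here, and the one we claim, is the following. For Pareto weights and the distinct-degree rule,
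\[
Z_4\dto N(0,1)\quad\text{if }2<a<1+\sqrt2,\qquad Z_4\pto0\quad\text{if }1+\sqrt2<a<3.
\]
The dichotomy in terms of $\lambda$ is correct as displayed in the theorem.

\begin{proof}[Proof of part (ii)]
By Lemma~\ref{lem:tail}, $n(j)\ge cnj^{-a-1}-O^*(n^{1-\kappa})$. So whp all degrees $m<j\le n^{\kappa/(a+2)}$ occur. By \eqref{eq:rule}, the distinct-degree threshold lies in the required range for some $\varepsilon>0$.

Since $\sum_kh_kg_k=0$,
\[
Q\hat\beta=\int_K^\infty B(x)\frac{dx}x-(\bar x-\log K)B(K)=\int_K^\infty\{B(x)-\bar T(K)H(x)\}\frac{dx}x.
\]
If $\delta\ge0$, then \eqref{eq:crude} gives $B(x)=O^*(nx^{1-a})$ and $\bar T(K)=O^*(1)$. The range $x>Kn^{\varepsilon/3}$ thus contributes $H(K)O(n^{-\eta})$. On the remaining range, Theorem~\ref{thm:profile} gives
\[
Q\hat\beta=H(K)\Bigl\{\frac{\theta\one\{\delta>0\}}{(a-1)^2}+O(n^{-\eta})\Bigr\}.
\]
Lemma~\ref{lem:design} now gives the first two slope limits. For $\delta>0$ we have $\sum_vD_v^2=O^*(n)$, hence $\hat\sigma^2=O^*(n^\gamma)$. Since $Q\ge cn^{\gamma+\varepsilon(a-1)}$ whp, $Z_4\pto\infty$.

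If $\delta<0$, then $B(x)=O^*(I(0)/x)$ for all $x\ge1$, and Theorem~\ref{thm:profile} gives $\int_K^\infty B(x)\,dx/x=B(K)(1+O(n^{-\eta}))$. Therefore
\[
\hat\beta=-(2-a)(a-1)\bar T(K)\bigl(1+O(n^{-\eta})\bigr).
\]
As $\bar T(K)\ge(n^\gamma/K)^{2-a}n^{-o_\PP(1)}$, we get $\hat\beta\pto-\infty$. In particular, $Z_4<0$ whp.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:capped}}

\begin{proof}[Proof of part (i)]
Whp $K\ge8$, so $g_1=g_2=0$ and $\chi_{k2}-\chi_{k1}=g_k$ for all $k$. This difference has weighted mean zero, so also $\bar\chi_{k2}-\bar\chi_{k1}=g_k$. Keeping only the columns $l=1,2$ in $s^2$ gives, whp,
\[
s^2\ge\frac{h_1\wedge h_2}{4L}Q\ge cQ.
\]
For $k\in\K^+$, eligibility gives $Q\ge kg_k^2/2$, and hence $|g_k|k^{1/3}\le\sqrt{2Q}\,K^{-1/6}$. It follows that $\max_{k,l}|c_{kl}|\le CK^{-1/6}$ whp. Thus \eqref{eq:small} holds and $\mathcal L(\varepsilon)=0$ whp, so Theorem~\ref{thm:edge} gives $Z\dto N(0,1)$.

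Each fixed class is eligible whp, so $k^*\pto\infty$. The square-root rule therefore gives $K\pto\infty$ and a window containing the two largest eligible classes.
\end{proof}

\begin{proof}[Proof of part (ii)]
By \eqref{eq:hub}, each retained vertex has $O^*(1)$ non-retained neighbors. So for each $\varepsilon>0$, whp every degree that occurs in $[n^\varepsilon,\Delta]$ is eligible, with $h_k=kn(k)(1+O(n^{-\eta}))$. Lemma~\ref{lem:tail} then gives $k^*=(\Delta\wedge n^\gamma)n^{o_\PP(1)}$, so the square-root rule satisfies the condition on $K$.

By the same lemma, the classes in $[K,2K)$ and those in $[4K,8K)$ each carry a fixed positive fraction of $\sum_{k\in\K^+}h_k$. Hence, whp,
\begin{equation}\label{eq:spread}
Q\ge c\sum_{k\in\K^+}h_k\ge ck_{\max}/2,\qquad k_{\max}=\max\K^+.
\end{equation}
Removing $O^*(1)$ neighbors changes a capped sum by $O^*(k^{1/3})$. Thus \eqref{eq:cap} gives $T_k=(\theta/3)\log k+c_0+O(n^{-\eta})$ uniformly on $\K^+$. By \eqref{eq:spread} and Cauchy--Schwarz, $\sum_kh_k|g_k|=O(Q)$. This proves the formula for the uncentered slope.

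The function $\hat m(k)$, extended to real $k$, is absolutely continuous. Its derivative with respect to $\log k$ is $k^{1/3}\sum_{l\ge k^{1/3}}h_l/(3L)$ almost everywhere. The sum differs from $H(k^{1/3})$ by at most $2H(\Delta)$, and $L/n\pto2m$. By Lemma~\ref{lem:tail}, the derivative is
\[
\frac A{6m}\,k^{(2-a)/3}\bigl(1+o_\PP(1)\bigr)\qquad\text{uniformly on }[K,k_{\max}].
\]
This tends uniformly to $0$ if $a>2$ and to $\infty$ if $a<2$. If $a=2$, then $A=2m(m+1)$ and the limit is $(m+1)/3$. A weighted least-squares slope is a convex combination of difference quotients, so $Q^{-1}\sum_kh_kg_k\hat m(k)$ has the same limit. Subtracting it from the uncentered slope gives the three limits of $3\hat\beta$.

Finally, double centering is an orthogonal projection, so $s^2\le(2L)^{-1}\sum_{k,l}h_kh_l\chi_{kl}^2\le2Qk_{\max}^{2/3}$. By \eqref{eq:spread}, whp $|Z|\ge c|\hat\beta|k_{\max}^{1/6}$. None of the three limits of $\hat\beta$ is zero, so $|Z|\pto\infty$.
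\end{proof}

\end{document}
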